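# Safe Replay for Risk-Constrained MDPs: Optimal Regret and the Limits of Bounded Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Markov decision processes (CMDPs) express safety as a bound on an expected cost. They can be learned over $K$ episodes with $\sqrt K$ regret and bounded constraint violation. However, safety requirements often concern rare events and are stated as chance, temporal logic or conditional value-at-risk (CVaR) constraints. We determine the price of learning under such constraints, and which of them can be respected during learning.

We propose the Safe Replay algorithm, which handles any number of constraints, convex or not, on the distributions of given trajectory statistics. For $S$ states, $A$ actions, horizon $H$, tail level $\alpha$ and statistics tracked in about $\ell$ bits, its regret and violation grow at the rate $\tilde O(\sqrt{\ell SAHK/\alpha})$, with no cancellation between episodes. For chance constraints and other convex criteria with feasibility margin $\gamma$, it attains regret $\tilde O(\gamma^{-1}\sqrt{\ell SAHK/\alpha})$ with a bounded number of unsafe episodes. Our lower bounds match these rates up to logarithms. Finally, a nondegenerate constraint can be kept in every episode with sublinear regret if and only if the set of distributions it accepts is convex. Chance constraints pass this test, and CVaR constraints fail it.

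## 1. Introduction

A CMDP (Altman, 1999) asks for the best policy among those whose expected cost is below a threshold. This is a good model for a resource such as energy. It is less suited to a vehicle that may exhaust its battery in at most one trip in a thousand, or to a robot that must satisfy a temporal logic formula with high probability. Such requirements concern the tail of a distribution. They depend on the whole trajectory, and they need not be linear in its law.

We study online learning under these requirements when the dynamics are unknown. For an expected cost, Kalagarla, Jain and Nuzzo (2023) used posterior sampling to obtain $\tilde O(\sqrt K)$ Bayesian regret and bounded cumulative violation, without being given a safe policy. They proposed chance and risk constraints as a direction for future work. Two questions arise. Which constraints admit such a guarantee, and what is the best possible regret?

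Enlarging the state space turns a chance constraint into an expected cost. The known CMDP bounds then grow polynomially with the enlargement, and as $1/\alpha$ with the permitted failure probability $\alpha$. CVaR poses a further difficulty. It is the standard convex surrogate for a chance constraint (Nemirovski and Shapiro, 2006), but it is convex in the *random variable*. A learner that randomizes between policies mixes *distributions*. Under this operation a chance constraint is linear, while CVaR is concave.

Our algorithm, Safe Replay, separates learning from acting. A primal-dual learner runs in virtual episodes assembled from stored transitions, each used once. Its iterates may be very unsafe. The real system executes only mixtures of them, whose risk has already been measured in the virtual episodes. Executing these mixtures replenishes the store.

Our contributions are as follows.

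(i) We obtain regret and violation rates of $\tilde O(\sqrt{\ell SAHK/\alpha})$ for a broad class of risk constraints. This needs neither convexity nor strict feasibility, and the number of constraints does not enter (Theorem 1).

(ii) Under strict feasibility, we extend the bounded violation guarantee to this whole class. For convex criteria, every episode after a bounded warm-up is safe (Theorem 2). The regret, the number of unsafe episodes and their total violation are all optimal up to logarithms (Theorem 3).

(iii) We characterize the constraints that can be kept in every episode (Theorem 4). Under a CVaR constraint, doing so costs linear regret in general, and $\tilde\Theta(K^{2/3})$ when the optimal value is stable (Theorem 5).

## 2. Related Work

Efroni et al. (2020) studied regret in tabular CMDPs, with and without cancellation between episodes. Liu et al. (2021), Bura et al. (2022) and Yu et al. (2024) keep every episode safe when a safe policy is given. Müller et al. (2024) remove cancellation from primal-dual methods. Liu, Li and Yang (2025) obtain near-optimal online sample complexity, and Zuo and Stradi (2026) study the optimal dependence on the feasibility margin. These works all constrain expected costs.

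Planning under risk constraints was studied by Haskell and Jain (2013) and Borkar and Jain (2014), and policy gradient methods by Chow et al. (2017). The closest learning results are those of Ghosh and Moharrami (2025), who obtain sublinear bounds for an entropic risk constraint, and Lu and Yi (2026), who learn chance-constrained MDPs through distributional certificates. Our subject is the minimax regret for general risk constraints, and whether they can be enforced during learning.

Without constraints, regret bounds for risk objectives were given by Bastani et al. (2022), Wang et al. (2023) and Chen (2026). The last two obtain the $\alpha^{-1/2}$ scaling for CVaR. Lin and Zhang (2024) obtain regret logarithmic in the size of a reward automaton.

We use several known ideas:

- The queue-based simulator of Mandel et al. (2016).
- Averaging best responses to a dual learner (Miryoosefi et al., 2019).
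- Doubling batches, with a union bound over their order of completion (Zhang et al., 2024). We combine this with chaining (Dudley, 1967).
- Mixing with a safe policy, as in Liu et al. (2021).
- For Theorem 3, the tree of Domingues et al. (2021) and soft covering (Wyner, 1975).

## 3. Preliminaries

### 3.1 Notation

We write $X=SAH$, and $\Delta_m$ for the probability simplex in $\mathbb R^m$. The letter $C$ denotes an absolute constant that may change from line to line. The notation $\tilde O$ hides factors polylogarithmic in $\ell,S,A,H,K,1/\alpha,1/\gamma$ and $1/\delta$.

### 3.2 Finite-Horizon MDPs

An episode starts at a fixed state $s_1$ and lasts $H$ steps. We call $x=(h,s,a)$ a *cell*. Taking action $a$ in state $s$ at step $h$ produces an outcome $o\sim p_x$ from a finite set. The outcome specifies the next state $s(o)$ and anything else that is observed, such as random rewards and costs. No bound below depends on the number of outcomes.

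A *monitor* is a known automaton with a finite memory set $Z$, a fixed initial memory, and updates $z_{h+1}=\phi(z_h,x_h,o_h)$. At the end of the episode it reports $d$ real *scores* $Y_1(z_{H+1}),\dots,Y_d(z_{H+1})$, where larger is worse. A score may be a total cost, a peak cost, or the indicator that a finite-trace temporal logic formula has failed.

For each pair $j=(i,v)$ with $v\in Y_i(Z)$, let $g_j(z)=\mathbf 1\{Y_i(z)\ge v\}$. Let $m$ be the number of such pairs, and define the size of the monitor by
$$\ell=\lceil \log|Z|+d\log(m+1)\rceil .$$
For example, a fixed number of sums of $q$-bit costs has $\ell=O(q+\log H)$.

Policies may be randomized and history-dependent. The *profile* of a policy $\pi$ is its vector of tail probabilities $F^\pi=\mathbb E^\pi g(z_{H+1})$. It lies in the polytope $\mathcal P=\operatorname{conv}\{g(z):z\in Z\}$. A mixture of policies, drawn at the start of the episode, has the corresponding mixture of profiles.

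For a law $P$ on outcomes and a function $V(s,z)$, we write $PV$ and $\operatorname{Var}_PV$ for the mean and variance of $V(s(o),\phi(z,x,o))$. The current cell $x$ and memory $z$ are understood.

### 3.3 Finite-Horizon Risk-Constrained MDPs

Fix a tail level $\alpha\in(0,1]$. For $\epsilon\ge0$, write $F\preceq_\epsilon G$ if
$$F_j+\alpha\le(1+\epsilon)(G_j+\alpha)\quad\text{for all }j.$$

**Definition 1.** A criterion $\Psi:\mathcal P\to[0,\infty)$ is *regular* if $\Psi(G)\le1$ and $F\preceq_\epsilon G$ together imply $\Psi(F)\le\Psi(G)+2\epsilon$.

The following criteria are regular.

- The expectation of a nondecreasing $[0,1]$-valued function of a score.
- The ratio $\mathbb P(Y_i\ge v)/\beta$, for $\beta\ge\alpha$. Bounding it by $1$ is a chance constraint.
- The spectral risk $\int_0^1\psi(\mathbb P(Y_i\ge v))\,dv$ of a score in $[0,1]$, where $\psi:[0,1]\to[0,1]$ is concave and nondecreasing, with $\psi(0)=0$ and slope at most $1/\alpha$. Indeed, $\psi'(u)(u+\alpha)\le\psi(u)+1\le2$. The choice $\psi(u)=\min\{1,u/\alpha\}$ gives $\mathrm{CVaR}_\alpha$.
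- A maximum of regular criteria. Any family of constraints $\Psi_i\le\tau_i\le1$ is therefore the single constraint $\max_i(\Psi_i+1-\tau_i)\le1$. This covers stochastic dominance constraints.

Given regular criteria $\Phi$ and $\Psi$, with $\Phi\le1$, and a threshold $\tau\le1$, we consider the problem
$$\Phi^*=\min_\pi\ \Phi(F^\pi)\quad\text{s.t.}\quad\Psi(F^\pi)\le\tau .\tag{1}$$
We assume that it is feasible. Regularity makes the *acceptance set* $\mathcal C=\{F\in\mathcal P:\Psi(F)\le\tau\}$ closed and $\Phi$ lower semicontinuous, so the minimum is attained.

Convexity always refers to profiles. The first two examples, and maxima of them, are convex. We abbreviate $\Phi(F^\pi)$ and $\Psi(F^\pi)$ to $\Phi(\pi)$ and $\Psi(\pi)$.

## 4. The Learning Problem

The agent knows the monitor, the criteria and $\tau$, but not $p$. It executes policies $\pi_1,\dots,\pi_K$ in $K$ episodes. We measure
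$$\mathrm{Reg}(K)=\sum_{k=1}^K(\Phi(\pi_k)-\Phi^*)_+,\qquad \mathrm{Vio}(K)=\sum_{k=1}^K(\Psi(\pi_k)-\tau)_+ .$$
Episode $k$ is *unsafe* if $\Psi(\pi_k)>\tau$, and $\mathrm{Uns}(K)$ is the number of unsafe episodes. Kalagarla et al. (2023) bound the expectation of the weaker *signed violation* $\sum_k(\Psi(\pi_k)-\tau)$.

Theorem 1 needs nothing further. Our other upper bounds use the analogue of their assumption.

**Assumption 1.** For a known margin $\gamma>0$, some policy $\pi_0$ satisfies $\Psi(\pi_0)\le\tau-\gamma$.

The policy $\pi_0$ is unknown unless we say that it is given.

## 5. The Safe Replay Algorithm

For a budget $K$ and a failure probability $\delta\in(0,1)$, set $c_1=13000$ and
$$\iota=\Big\lceil\log_2\frac{16dXK}{\alpha\delta}\Big\rceil,\quad L=4\ell\iota,\quad n_0=4L,\quad B=\frac{\iota^6\ell X}{\alpha},\quad \eta=\min\Big\{\frac14,\sqrt{\frac BK}\Big\}.$$

**Virtual episodes.** Each real outcome is appended to a queue for its cell. A virtual episode runs a policy by removing outcomes from the fronts of these queues. Let $N_x$ count the virtual visits to $x$. The first $n_0$ such visits remove nothing and *abort* the virtual episode. A virtual episode reports $\hat g=g(z_{H+1})$, or the all-ones vector if it aborts.

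For $n\in\{n_0,2n_0,4n_0,\dots\}$, the outcomes read at virtual visits $n+1,\dots,2n$ to a cell form a *batch*. Let $\hat p_x$ be the empirical law of the last complete batch of $x$, and let $n_x$ be its size.

**The optimistic MDP.** Set
$$\kappa_x=\min\{1,\,4c_1\iota^3L/(\eta n_x)\},$$
with $\kappa_x=1$ if $x$ has no complete batch. At cell $x$, the optimistic MDP stops with probability $\kappa_x$ and incurs loss $-1$. Otherwise it draws an outcome from $\hat p_x$. For a terminal loss $f$, its optimal values satisfy
$$\hat V^f_{H+1}(s,z)=f(z),\qquad \hat V^f_h(s,z)=\min_a\big\{(1-\kappa_x)\hat p_x\hat V^f_{h+1}-\kappa_x\big\}.\tag{2}$$
Let $\pi^f$ be the greedy policy, and write $\hat V_1^f$ for the value at the initial state and memory.

For $w\in\Delta_m$, put $f_w=\alpha+\langle w,g\rangle$. The set of *plausible* profiles is
$$\mathcal D=\big\{G\in\mathcal P:\ \hat V_1^{f_w}\le(1+2\eta)(\alpha+\langle w,G\rangle)\ \text{ for all }w\in\Delta_m\big\}.$$

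**Algorithm 1 (Safe Replay).** Repeat the following *epoch* until $K$ virtual episodes have been run.

1. *(Target)* Build the optimistic MDP from the current batches. Choose $G$ minimizing $\Phi$ over $\mathcal D\cap\mathcal C$, or any $G\in\mathcal P$ if this set is empty. Set $U=0\in\mathbb R^m$.
2. *(Virtual learning)* Repeat the following until some $N_x$ has just reached a value in $\{n_0,2n_0,4n_0,\dots\}$, or the virtual budget is spent.
   - Choose $w\in\Delta_m$ with $w_j\propto e^{\eta\alpha U_j/2}/(G_j+\alpha)$.
   - Run one virtual episode with $\pi^{f_w}$.
   - Add $u_j=(\hat g_j+\alpha)/(G_j+\alpha)$ to $U_j$, for every $j$.
3. *(Certificate)* Let $T$ be the number of virtual episodes in this epoch, and $\bar\pi$ the uniform mixture of their policies. Set
$$\epsilon=\Big(\frac{(1+\eta)\max_jU_j+4L/(\alpha\eta)}{T}-1\Big)_+ .$$
4. *(Replay)* For a weight $\theta\in[0,1)$, execute $(1-\theta)\bar\pi+\theta\pi_0$ in $\lceil12T/(1-\theta)\rceil$ real episodes.

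Ties are broken by fixed rules. If a needed queue is empty, the algorithm gives up and plays a fixed policy. Play ends when the agent's $K$ real episodes are used.

The *basic version* takes $\theta=0$ and needs no $\pi_0$. To define the other versions, let
$$\mathcal E(K)=C_1(\sqrt{BK}+B),$$
where $C_1$ is the absolute constant of Lemma 8. Let $K_0$ be the least budget with $\mathcal E(K_0)\le\gamma K_0/4$. Then $K_0=\tilde O(\ell SAH/(\alpha\gamma^2))$, and it does not depend on $K$.

If $\pi_0$ is not given, a *warm-up* runs the basic version to completion with budget $K_0$ and threshold $\tau-\gamma$. It takes as $\pi_0$ the mixture $\bar\pi$ with the smallest certificate. We then start afresh with one of two versions.

- The *reserve version* plays $\pi_0$ for $\lceil48\mathcal E(K)/\gamma\rceil$ episodes and then runs the basic version.
- The *diluted version* runs Algorithm 1 with $\theta=4\epsilon/(4\epsilon+\gamma)$.

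Our first two theorems give the guarantees of these versions.

**Theorem 1.** For all regular criteria and every $K$, with probability at least $1-\delta$, the basic version satisfies
$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{\frac{\ell SAHK}{\alpha}}\Big),\qquad \mathrm{Vio}(K)=\tilde O\Big(\sqrt{\frac{\ell SAHK}{\alpha}}+\frac{\ell SAH}{\alpha}\Big).$$

**Theorem 2.** Under Assumption 1, each of the following holds with probability at least $1-2\delta$, together with
$$\mathrm{Reg}(K)=\tilde O\Big(\frac1\gamma\sqrt{\frac{\ell SAHK}{\alpha}}\Big).$$

(a) For all regular criteria, the signed violation of the reserve version never exceeds $6\gamma K_0$.

(b) If $\Phi$ and $\Psi$ are convex, the diluted version has $\mathrm{Uns}(K)\le12K_0$ and $\mathrm{Vio}(K)\le6\gamma K_0$.

If $\pi_0$ is given, both statements hold with $K_0$ replaced by $0$.

These rates cannot be improved, even for one chance constraint.

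**Theorem 3.** There are absolute constants $c,b_0>0$ with the following property. Let $b\ge b_0$ be an integer, $A\ge2$, $S\ge100b$, $H\ge4(b+\log_2S)$, $\alpha\le1/4$, $\gamma\le1/16$ and $K\ge1$. Each statement below holds in the worst case over a family of MDPs satisfying Assumption 1, with a monitor of size $\ell=\Theta(b)$, a linear objective, and the constraint $\Psi=\mathbb P(\text{failure})/\alpha\le1$.

(a) Even if $\pi_0$ is given, every algorithm has
$$\mathbb E\Big[2\gamma\,\mathrm{Reg}(K)+\sum_k(\Psi(\pi_k)-1)\Big]\ge c\min\big\{\gamma K,\sqrt{\ell SAHK/\alpha}\big\}.$$
An algorithm that has no unsafe episode with probability at least $3/4$ on every instance has
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\big\{K,\ \gamma^{-1}\sqrt{\ell SAHK/\alpha}\big\}.$$

(b) If $\pi_0$ is not given, then for every algorithm, $\mathbb E\,\mathrm{Uns}(K)$ and $\mathbb E\,\mathrm{Vio}(K)/\gamma$ are at least $c\min\{K,\ell SAH/(\alpha\gamma^2)\}$.

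The next theorem identifies the constraints that can be kept in every episode.

**Theorem 4.** Let $\Psi$ be regular, and suppose that $\mathcal C$ is the closure of $\{F\in\mathcal P:\Psi(F)<\tau\}$.

(a) Suppose $\mathcal C$ is convex, Assumption 1 holds and $\pi_0$ is given. For every regular objective, Safe Replay with suitable weights $\theta$ has $\mathrm{Uns}(K)=0$ and $\mathrm{Reg}(K)=o(K)$ with probability at least $1-\delta$. The regret bound is uniform over $p$.

(b) Suppose $\mathcal C$ is not convex. There is a family of one-step, two-action problems with this constraint, a linear objective and a given $\pi_0$ of fixed margin, on which every algorithm has worst-case $\mathbb E[\mathrm{Reg}(K)+\mathrm{Uns}(K)]=\Omega(K)$.

Part (b) exploits a jump in the optimal value. For CVaR, a gap remains even without such jumps. Call (1) *$\Gamma$-stable* if lowering $\tau$ by any $\epsilon\le\gamma$ raises the optimum by at most $\Gamma\epsilon$.

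**Theorem 5.** Let Assumption 1 hold with $\pi_0$ given. The lower bounds below hold for one-step problems with $\gamma=1/8$ and the constraint $\mathrm{CVaR}_\alpha\le5/8$, for any $\alpha\le1/2$.

(a) For $K\ge3$, every algorithm has, on some instance, $\mathbb E\,\mathrm{Reg}(K)\ge K/8$ or $\mathbb E\,\mathrm{Vio}(K)\ge\sqrt K/20$.

(b) For $\Gamma$-stable problems with regular criteria, one can achieve $\mathrm{Uns}(K)=0$ and $\mathrm{Reg}(K)=\tilde O(K^{2/3})$ with probability at least $1-\delta$, the other parameters being fixed. Conversely, an algorithm that has no unsafe episode with probability at least $3/4$ on every $9$-stable instance has $\mathbb E\,\mathrm{Reg}(K)\ge K^{2/3}/32$ on one of them.

**Remark 1.** (i) Consider an ordinary CMDP with rewards and costs of finite precision and cost slack $\Delta$. Take $\alpha=1$ and $\gamma=\Delta/H$. Theorem 2(b) gives reward regret $\tilde O(H^{2.5}\sqrt{SAK}/\Delta)$, a factor $\sqrt S$ below the Bayesian bound of Kalagarla et al. (2023). It holds for each MDP and bounds the number of unsafe episodes.

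(ii) Each virtual episode requires one backward induction. By the minimax theorem, $G\in\mathcal P$ is plausible exactly when a single policy of the optimistic MDP meets the defining inequality at every vertex $w$. For a linear objective and linear constraints, Step 1 is therefore a linear program over occupancy measures, of size polynomial in $X,|Z|,m,K$ and the number of constraints. For nonconvex criteria we make no claim about the cost of this step.

## 6. Regret Analysis

We begin with two standard inequalities.

**Lemma 1** (Bernstein's inequality; Audibert et al., 2009, Theorem 1). Let $\hat p$ be the empirical law of $n$ independent draws from $p$, and let $\psi$ take values in an interval of length $c$. For $t>0$, with probability at least $1-5e^{-t}$,
$$|(\hat p-p)\psi|\le\sqrt{2t\operatorname{Var}_P(\psi)/n}+3ct/n\quad\text{for both }P\in\{p,\hat p\}.\tag{3}$$

**Lemma 2.** Let $\xi_t\in[0,c]$ be adapted, with conditional means $\mu_t$, and let $\lambda\in(0,1]$. Each of the following holds for all partial sums simultaneously with probability at least $1-e^{-L}$:
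$$\sum\xi_t\le(1+\lambda)\sum\mu_t+\frac{cL}\lambda,\qquad \sum\mu_t\le(1+\lambda)\sum\xi_t+\frac{2cL}\lambda .$$

Lemma 2 follows from Ville's inequality, since $e^{\lambda u}\le1+\lambda(1+\lambda)u$ and $e^{-\lambda u}\le1-\lambda u/(1+\lambda)$ for $u\in[0,1]$.

**The two processes.** Draw in advance an i.i.d. sequence $o_{x,1},o_{x,2},\dots$ from $p_x$ for each cell. The $i$-th real visit to $x$ reveals $o_{x,i}$, and the $(n_0+i)$-th virtual visit reads it.

Define all $K$ virtual episodes directly from these sequences, whether or not the entries have been revealed. Aborts and epochs depend only on virtual counts, so this is an ordinary interaction with the MDP. The algorithm reproduces it until it meets an empty queue. The real process is also an ordinary interaction, in its own filtration, because it uses only revealed entries.

We index virtual episodes by $t$. We write $\mathbb E_t$ for expectation given the virtual past, and $q_t(x)$ for the conditional probability that episode $t$ visits $x$.

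**Uniform concentration.** The weights $w$ depend on the data, and a fine net of $\Delta_m$ is too large for a union bound. We therefore approximate $f=f_w$ at several resolutions. Write $f=\sum_{i=1}^df^{(i)}$, where
$$f^{(i)}=\alpha/d+\sum_vw_{(i,v)}g_{(i,v)}$$
is a nondecreasing function of $Y_i$. For $r=0,\dots,\iota$, obtain $f_r$ by rounding each $\log_2f^{(i)}$ up to a multiple of $2^{-r}$. Then
$$f\le f_\iota\le\dots\le f_0\le2f\le4,\qquad f_r-f\le2^{1-r}.$$

In either the true MDP or an optimistic one, let $V_h$ and $V_{r,h}$ be the optimal values for the terminal losses $f$ and $f_r$. They lie in $[-1,4]$ and satisfy
$$V_h\le V_{\iota,h}\le\dots\le V_{0,h},\qquad V_{r,h}-V_h\le2^{1-r}.\tag{4}$$
Given numbers $\beta_h\ge0$ and a law $P$ on outcomes at step $h$, define
$$\sigma_P=\sum_{r=0}^{\iota}\operatorname{Var}_PV_{r,h+1}+\beta_h\,P(V_{0,h+1}-V_{h+1}).$$

**Lemma 3.** With probability at least $1-\delta/4$, there are numbers $L_b\ge L$, one per batch, with $\sum_bL_b\le9\iota^2XL$ and the following property. Take any $w\in\Delta_m$, and take the values of the true MDP or of the optimistic MDP of any epoch. Then there are $\beta_h\ge0$ with $\sum_h\beta_h\le\iota+1$ such that
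$$|(\hat p_b-p_x)W|\le\frac{\eta\,\sigma_P}{400\iota}+\frac{c_1\iota^3L_b}{\eta n_b}.\tag{5}$$
Here $b$ is any complete batch, with cell $x$, step $h$, size $n_b$ and empirical law $\hat p_b$. The bound holds for every memory $z$, every $W\in\{V_{h+1},V_{0,h+1},\dots,V_{\iota,h+1}\}$ and both $P\in\{p_x,\hat p_b\}$. For the true MDP, $L_b$ may be replaced by $L$.

The numbers $\beta_h$ share the cost of uniformity in $w$ among the $H$ steps. This is what preserves the optimal dependence on $H$. The next lemma sums the errors along an episode.

**Lemma 4.** Take values as in (4) and $\beta_h\ge0$ with $\sum_h\beta_h\le\iota+1$. Consider a Markov chain on pairs $(s,z)$ that may be stopped at random before any transition. Let $\nu$ be the step at which it stops, with $\nu=H+1$ if it never does. Let $P$ denote its current transition law. Suppose that, whenever $h<\nu$,
$$|PV_{h+1}-V_h|\le\rho_h,\qquad PV_{r,h+1}\ge V_{r,h}-\rho_h\ \text{ for all }r,$$
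where $\rho_h=\eta\sigma_P/(400\iota)+e_h$ and $e_h\ge0$. Put $\bar f=\mathbb E[f\,\mathbf 1\{\nu=H+1\}]$ and $\bar q=\mathbb P(\nu\le H)$. Then
$$\mathbb EV_\nu\le V_1+\eta(\bar f+\bar q)+2\,\mathbb E\sum_{h<\nu}e_h .$$

Lemmas 3 and 4 are proved in the Appendix.

**The good event.** Let $\omega_t\in\Delta_m$ be proportional to $(e^{\eta\alpha U_j/2})_j$ just before virtual episode $t$. We work on the event of Lemma 3, intersected with the following instances of Lemma 2.

- With $\lambda=1$: both inequalities for the virtual visits to each cell, and the second for its real visits.
- With $\lambda=\eta$ and $c=2/\alpha$, within each epoch: the first inequality for $\langle\omega_t,u_t\rangle$, and the second for each $u_{t,j}$.

There are at most $X\iota+1$ epochs, and membership in an epoch is predictable. The good event therefore fails with probability at most
$$\delta/4+\big(3X+(X\iota+1)(m+1)\big)e^{-L}\le\delta .$$

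**Lemma 5 (optimism).** In every epoch, $F^\pi\in\mathcal D$ for every policy $\pi$.

*Proof.* Fix $f=f_w$ and take the true values. Run the true optimal policy for $f$ in the optimistic MDP. Along this chain, $p_xV_{h+1}=V_h$ and $p_xV_{r,h+1}\ge V_{r,h}$.

A step that is not stopped has $\kappa_x<1$. By (5) with $P=\hat p_x$, Lemma 4 applies with $e_h=\kappa_{x_h}/4$. Also $\mathbb E\sum_{h<\nu}\kappa_{x_h}\le\bar q$. True values are nonnegative, so
$$\bar f\le\mathbb EV_\nu\le V_1+\eta(\bar f+\bar q)+\bar q/2 .$$
Since $\eta\le1/4$, this gives $(1-\eta)(\bar f-\bar q)\le V_1$. Hence
$$\hat V_1^f\le\bar f-\bar q\le(1+2\eta)V_1\le(1+2\eta)(\alpha+\langle w,F^\pi\rangle).\qquad\square$$

**Lemma 6 (accuracy).** There are numbers $\chi_t\ge0$ with $\sum_t\chi_t\le C\iota^5XL/\eta$ such that
$$(1-\eta)\,\mathbb E_t[\alpha+\langle w_t,\hat g_t\rangle]\le\hat V_1^{f_{w_t}}+\chi_t .$$

*Proof.* Take the optimistic values for $f=f_{w_t}$. Run $\pi^f$ in the true MDP, and stop at the first cell without a complete batch. Before that, (2) gives
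$$0\le\hat p_xV_{h+1}-V_h\le5\kappa_x,\qquad \hat p_xV_{r,h+1}\ge V_{r,h}.$$
By (5) with $P=p_x$, Lemma 4 applies with $e_h=21c_1\iota^3L_b/(\eta n_b)$, where $b$ is the batch in use.

Up to step $\nu$, this chain has the law of the virtual episode. Thus $\mathbb E_t[\alpha+\langle w_t,\hat g_t\rangle]\le\bar f+2\bar q$. Since $\mathbb EV_\nu\ge\bar f-\bar q$, Lemma 4 yields
$$(1-\eta)(\bar f+2\bar q)\le\hat V_1^f+3\bar q+2\,\mathbb E\sum_{h<\nu}e_h .$$
Give a cell the charge $3$ if it has no complete batch, and $42c_1\iota^3L_b/(\eta n_b)$ if it uses batch $b$. The claimed inequality holds with $\chi_t=\sum_xq_t(x)\cdot\text{charge}(x)$.

While batch $b$ of cell $x$ is in use, $N_x\le4n_b$. By Lemma 2, the sum of $q_t(x)$ over this period is at most $8n_b+2L\le9n_b$. Likewise, its sum until the first batch is complete is at most $5n_0$. Therefore
$$\sum_t\chi_t\le15n_0X+C\iota^3\sum_bL_b/\eta\le C\iota^5XL/\eta .$$
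These bounds are pathwise, so the $L_b$ need not be adapted. $\square$

### 6.1 Constraint Violation Analysis

We first show that the algorithm can carry out the virtual process.

**Lemma 7.** No virtual episode meets an empty queue.

*Proof.* We use induction over epochs. Suppose that all epochs so far have been completed and replayed.

An aborted episode is a prefix of a full one. Hence the conditional probabilities of a real visit to $x$ sum to at least $12\sum_tq_t(x)$, which is at least $6(N_x-L)$ by Lemma 2. Applying Lemma 2 to the real process, at least $3N_x-4L$ outcomes of $x$ have been revealed.

If $N_x\ge n_0=4L$, this is at least $2N_x$, and the count of $x$ at most doubles in the next epoch. If $N_x<n_0$, the next epoch ends by the time the count reaches $n_0$, so it reads no outcome of $x$. $\square$

**Lemma 8.** In every epoch, $F^{\bar\pi}\preceq_\epsilon G$. Moreover, for an absolute constant $C_1$,
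$$\sum_{\text{epochs}}T\epsilon\le\mathcal E(K)=C_1(\sqrt{BK}+B).$$

*Proof.* An aborted episode reports all ones, so $\mathbb E_t\hat g_t$ dominates the profile of the policy used. Summing over the epoch and applying Lemma 2,
$$T\,\frac{F_j^{\bar\pi}+\alpha}{G_j+\alpha}\le\sum_t\mathbb E_tu_{t,j}\le(1+\eta)U_j+\frac{4L}{\alpha\eta}\le T(1+\epsilon).$$
This proves the first claim.

For the second, the definition of $w_t$ gives
$$\langle\omega_t,u_t\rangle=\frac{\alpha+\langle w_t,\hat g_t\rangle}{\alpha+\langle w_t,G\rangle}.$$
By Lemma 5, the set $\mathcal D\cap\mathcal C$ is nonempty, so $G\in\mathcal D$. Lemma 6 then gives
$$\mathbb E_t\langle\omega_t,u_t\rangle\le1+5\eta+2\chi_t/\alpha .$$

Since $\eta\alpha u_{t,j}/2\in[0,\eta]$, episode $t$ multiplies $\sum_je^{\eta\alpha U_j/2}$ by at most $\exp\big((1+\eta)\eta\alpha\langle\omega_t,u_t\rangle/2\big)$. Hence
$$\max_jU_j\le(1+\eta)\sum_t\langle\omega_t,u_t\rangle+\frac{2\log m}{\alpha\eta}.$$
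Combining the last two bounds with Lemma 2,
$$T\epsilon\le C\Big(\eta T+\frac1\alpha\sum_t\chi_t+\frac L{\alpha\eta}\Big).$$
The sum over the at most $X\iota+1$ epochs is at most $C(\eta K+B/\eta)\le C_1(\sqrt{BK}+B)$. $\square$

By Lemma 5, every target satisfies $\Phi(G)\le\Phi^*$ and $\Psi(G)\le\tau$. Regularity and Lemma 8 now give, in every epoch,
$$\Phi(\bar\pi)\le\Phi^*+2\epsilon,\qquad\Psi(\bar\pi)\le\tau+2\epsilon .\tag{6}$$

**Basic version.** Each $\bar\pi$ is played $12T$ times, so $\mathrm{Vio}(K)\le24\mathcal E(K)$. This is the violation bound of Theorem 1.

**Warm-up.** It lasts $12K_0$ real episodes, and its violation is at most $24\mathcal E(K_0)\le6\gamma K_0$. By Lemma 8, some epoch has $\epsilon\le\gamma/4$. By (6) with threshold $\tau-\gamma$, the selected policy satisfies $\Psi(\pi_0)\le\tau-\gamma/2$.

**Reserve version.** The initial plays of $\pi_0$ contribute at most $-24\mathcal E(K)$ to the signed violation. This offsets all later violation.

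**Diluted version.** If $\Psi$ is convex, every policy executed after the warm-up has
$$\Psi\le(1-\theta)(\tau+2\epsilon)+\theta(\tau-\gamma/2)=\tau .$$

A union bound over the warm-up and the main run proves the safety claims of Theorem 2.

### 6.2 Objective Regret Analysis

By (6), the basic version has regret at most $24\mathcal E(K)$. This is $O(\sqrt{BK})$ when $K\ge B$. Otherwise $\mathrm{Reg}(K)\le K\le\sqrt{BK}$. Theorem 1 follows.

The warm-up costs at most $\min\{K,12K_0\}\le\sqrt{12K_0K}$. The rest of the reserve version costs at most $C\mathcal E(K)/\gamma$.

In the diluted version, convexity of $\Phi$ bounds the regret of an episode by $2\epsilon(1-\theta)+\theta$. An epoch has at most $13T/(1-\theta)$ real episodes, so it costs at most
$$13T(2\epsilon+4\epsilon/\gamma)\le78\,T\epsilon/\gamma .$$
The total is at most $78\mathcal E(K)/\gamma$. Treating $K<B$ as before completes the proof of Theorem 2. $\square$

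### 6.3 Safety Without Convex Criteria

A mixture with weight at most $\alpha\gamma/2$ outside a profile $F_0$ satisfies $F\preceq_{\gamma/2}F_0$. By regularity,
$$\Psi(F_0)\le\tau-\gamma,\quad 0\le\lambda\le\alpha\gamma/2,\quad F'\in\mathcal P\quad\Longrightarrow\quad(1-\lambda)F_0+\lambda F'\in\mathcal C.\tag{7}$$
Thus the weight $\theta=1-\alpha\gamma/2$ is always safe.

**Proof of Theorem 4(a).** Fix $\theta_0\in(0,1)$. We claim that some $\epsilon_0\in(0,\theta_0]$ has the following property: if $F\preceq_{\epsilon_0}G\in\mathcal C$ and $\Psi(F_0)\le\tau-\gamma$, then $(1-\theta_0)F+\theta_0F_0\in\mathcal C$.

Otherwise, there are counterexamples $(F^n,G^n,F_0^n)$ with $\epsilon_0=1/n$. Pass to a subsequence with $F^n\to F$. Regularity gives $F\in\mathcal C$. A polytope coincides near each of its points with its tangent cone there. So we can write $F^n=(1-\lambda_n)F+\lambda_nE^n$, with $E^n\in\mathcal P$ and $\lambda_n\to0$.

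The $n$-th mixture is then a convex combination of $F$ and of a mixture of $F_0^n$ and $E^n$ whose weight on $E^n$ tends to zero. By (7) and convexity of $\mathcal C$, it lies in $\mathcal C$ for large $n$. This contradiction proves the claim.

Use $\theta=\theta_0$ in epochs with $\epsilon\le\epsilon_0$, and $\theta=1-\alpha\gamma/2$ in the others. Every episode is then safe. In epochs of the first kind, the executed profile is $\preceq_{\epsilon+\theta_0/\alpha}G$, so each episode has regret at most $4\theta_0/\alpha$. By Lemma 8, the other epochs occupy at most $26\mathcal E(K)/(\alpha\gamma\epsilon_0)=o(K)$ real episodes. Letting $\theta_0$ tend to zero slowly with $K$ finishes the proof. $\square$

**Upper bound in Theorem 5(b).** Let $K_1=\lceil K^{2/3}\rceil$ and $\epsilon_0=\mathcal E(K_1)/K_1=\tilde O(K^{-1/3})$. If $2\epsilon_0>\gamma$, which happens only for bounded $K$, play $\pi_0$ throughout.

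Otherwise run Algorithm 1 with budget $K_1$, threshold $\tau-2\epsilon_0$ and $\theta=1-\alpha\gamma/2$. Then commit to a mixture $\bar\pi$ with certificate at most $\epsilon_0$, which exists by Lemma 8. All episodes are safe by (6) and (7). The regret is at most
$$26K_1/(\alpha\gamma)+2(\Gamma+1)\epsilon_0K=\tilde O(K^{2/3}).\qquad\square$$

## 7. Lower Bounds

### 7.1 Chance Constraints: Proof of Theorem 3

**The MDP.** Let $n=16b$, and fix a list of $2^b$ codewords in $\{\pm1\}^n$, to be chosen below.

For the first $b$ steps the agent stays at $s_1$, and the monitor records one bit of each action. These bits select a codeword $u$. During the next $\lfloor H/4\rfloor$ steps the agent chooses when to enter a deterministic complete binary tree, with entry forced at the last of these steps. The tree has between $S/8$ and $S/4$ leaves.

An entry time, a leaf and an action at that leaf form an *arm*. Each episode pulls exactly one arm, and there are $\Theta(SAH)$ arms.

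Let $\varepsilon\in(0,1/2]$ and $\beta\in[\alpha,2\alpha]$. An arm with parameter $v\in\{\pm1\}^n$ moves to one of $2n+1$ absorbing states, with law
$$P_v(i,y)=\beta(1+\varepsilon yv_i)/n\quad(i\le n,\ y=\pm1),\qquad P_v(\bot)=1-2\beta .$$
The episode fails if it reaches a state $(i,y)$ with $y\ne u_i$. This has probability $\beta(1-\varepsilon\langle u,v\rangle/n)$.

The construction fits within $S$ states and $H$ steps. The monitor stores $b$ bits, a failure flag and one flag for the objective, so $\ell=\Theta(b)$.

**Hiding one arm.** Call $v$ a *decoy* if $\langle u,v\rangle\le n/2$ for every codeword $u$. By Hoeffding's inequality, a uniform $v$ fails to be a decoy with probability at most $(2e^{-2})^b$.

Let $N=\Theta(SAH)$ be the number of unknown arms. For large $b_0$, we have $N\ge200$. A uniformly chosen *special* arm receives a uniform codeword as its parameter. The others receive independent uniform decoys. Let $\lambda_k$ be the probability that $\pi_k$ pulls the special arm. We claim that
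$$K\le\frac{bN}{320\,\alpha\varepsilon^2}\quad\Longrightarrow\quad\mathbb E\sum_{k\le K}\lambda_k\le K/5\tag{8}$$
for a suitable list of codewords.

Put $T=\lfloor20K/N\rfloor$, and let $P_0$ be the law with $v=0$. Then $\sum_oP_v(o)^2/P_0(o)=1+2\beta\varepsilon^2$. For independent uniform codewords, Cauchy–Schwarz gives
$$\mathbb E\Big\|2^{-b}\sum_uP_u^{\otimes T}-2^{-n}\sum_vP_v^{\otimes T}\Big\|_1\le\sqrt{2^{-b}(1+2\beta\varepsilon^2)^T}\le\sqrt{2^{-b}e^{b/4}} .$$
For large $b_0$, we can therefore fix the codewords so that $T$ samples from a random codeword and $T$ samples from a random decoy are within total variation $1/20$.

If all arms were decoys, at most $N/20$ of them could be pulled more than $T$ times. Whether an arm is pulled more than $T$ times depends on that arm only through its first $T$ samples. So the special arm is pulled more than $T$ times with probability at most $1/10$. Its expected number of pulls is at most $T+K/10\le K/5$, which proves (8).

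**Part (a).** Take
$$\varepsilon=\min\Big\{\gamma,\sqrt{\frac{bN}{320\alpha K}}\Big\},\qquad\beta=\frac\alpha{1-\varepsilon}.$$
Reserve one known arm that puts mass $\alpha(1-\gamma)/n$ on each $(i,y)$. Pulling it is the policy $\pi_0$, and the objective is the probability $\mu_k$ of pulling it.

The special arm has $\Psi\ge1$, with equality for its own codeword. Thus $\Phi^*=0$ and $\mathrm{Reg}(K)=\sum_k\mu_k$. Every decoy has $\Psi\ge1+\varepsilon/2$. Hence
$$\Psi(\pi_k)-1\ge\frac\varepsilon2(1-\lambda_k-\mu_k)-\gamma\mu_k\ge\frac\varepsilon2(1-\lambda_k)-2\gamma\mu_k .$$
Summing and using (8) proves the first bound. If all episodes are safe with probability at least $3/4$, summing on that event gives
$$2\gamma\,\mathbb E\,\mathrm{Reg}(K)\ge\frac\varepsilon2\Big(\frac34-\frac15\Big)K,$$
which proves the second.

**Part (b).** Use no known arm. Take $\varepsilon=8\gamma$ and $\beta=\alpha(1-\gamma)/(1-\varepsilon)$. The special arm has $\Psi\ge1-\gamma$, with equality for its own codeword. Decoys have $\Psi\ge(1-\gamma)(1+4\gamma)\ge1+2\gamma$. An episode with $\lambda_k\le1/2$ thus violates the constraint by at least $\gamma/2$.

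Apply (8) to the first $K'=\min\{K,\lfloor bN/(320\alpha\varepsilon^2)\rfloor\}$ episodes. In expectation, at least $3K'/5$ of them have $\lambda_k\le1/2$. $\square$

### 7.2 Nonconvex Constraints: Proof of Theorem 4(b)

Some segment with endpoints in $\mathcal C$ leaves $\mathcal C$. Since $\mathcal C$ is closed and strictly feasible profiles are dense in it, we may take one endpoint $F_0$ to satisfy $\Psi(F_0)<\tau$.

Choose a point of the segment outside $\mathcal C$. Let $F_1$ be the first point of $\mathcal C$ beyond it, moving away from $F_0$. Write $F_\lambda=(1-\lambda)F_0+\lambda F_1$. Then there is $\lambda_0<1$ such that $F_\lambda\notin\mathcal C$ for all $\lambda\in[\lambda_0,1)$.

Action $0$ produces scores with profile $F_0$ and serves as $\pi_0$. Action $1$ has profile $F_1$ in the first instance and $F_{1-1/(2K)}$ in the second. The objective, recorded by one additional score, is the probability of action $0$. The outcome laws can be chosen within total variation $1/(2K)$, so the laws of the two runs are within total variation $1/2$.

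Let $\lambda_1=(1+\lambda_0)/2$. An episode that takes action $1$ with probability below $\lambda_1$ has regret at least $1-\lambda_1$ in the first instance. For large $K$, every other episode is unsafe in the second instance. Therefore
$$\frac{\mathbb E_1\mathrm{Reg}(K)}{1-\lambda_1}+\mathbb E_2\mathrm{Uns}(K)\ge\frac K2 .\qquad\square$$

### 7.3 CVaR Constraints: Lower Bounds in Theorem 5

Take a score $Y\in\{0,\frac12,1\}$, and describe its law by
$$(y_1,y_2)=\frac1{2\alpha}\big(\mathbb P(Y\ge\tfrac12),\ \mathbb P(Y=1)\big).$$
Then $\mathrm{CVaR}_\alpha=\min\{y_1,\frac12\}+\min\{y_2,\frac12\}$. Action $0$ has law $(\frac14,\frac14)$ and margin $\frac18$. Action $1$ has law $(1,\frac18+\zeta)$, with $\zeta$ unknown.

**Part (a).** The objective is the probability of action $0$. Compare $\zeta=0$ with $\zeta=\zeta_1=1/(5\sqrt K)$. One pull has Kullback–Leibler divergence at most $10\zeta_1^2$. By Pinsker's inequality, the two runs are within total variation $1/2$.

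An episode that takes action $1$ with probability below $1/2$ has regret at least $1/2$ when $\zeta=0$. Every other episode has violation at least $\zeta_1$ when $\zeta=\zeta_1$. So
$$2\,\mathbb E_0\mathrm{Reg}(K)+\mathbb E_{\zeta_1}\mathrm{Vio}(K)/\zeta_1\ge K/2,$$
which proves the claim.

**Part (b).** Let $\Delta=K^{-1/3}/16$ and $\zeta=\pm\Delta$. Add action $2$, with law $(\frac5{16},\frac5{16})$. The objective is the expected loss, where actions $0,1,2$ have losses $1,0,\Delta$.

In the instance $\zeta=+\Delta$, every mixture $(\lambda_0,\lambda_1,\lambda_2)$ has $y_2>\frac18$. Safety therefore requires $y_1<\frac12$ and $y_1+y_2\le\frac58$, which forces $\lambda_0\ge4\lambda_1$. A safe policy thus has loss at least $\Delta+3\lambda_1$, and action $2$ attains $\Phi^*=\Delta$. In the instance $\zeta=-\Delta$, action $1$ has slack $\Delta$, and $\Phi^*=0$.

Mixing action $2$ with weight $8\epsilon$ on action $0$ gives slack $\epsilon$ and loss at most $\Delta+8\epsilon$. Hence both instances are $9$-stable.

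Suppose that $\mathbb E_+\mathrm{Reg}(K)\le K^{2/3}$. Stop the run just before the first policy that is unsafe in the instance $+\Delta$. In that instance, the stopped run pulls action $1$ at most $K^{2/3}/3$ times in expectation. Each pull has divergence at most $69\Delta^2$. The stopped runs therefore have divergence at most $23/256$, and total variation at most $1/4$.

So in the instance $-\Delta$, the run is never stopped with probability at least $1/2$. On that event every episode has loss at least $\Delta$. Hence $\mathbb E_-\mathrm{Reg}(K)\ge K\Delta/2=K^{2/3}/32$. $\square$

## 8. Conclusions

We determined the minimax rates of episodic learning under regular risk constraints, up to logarithms. Bounded signed violation is compatible with $\sqrt K$ regret for all of them under strict feasibility. Safety in every episode depends on convexity under mixtures, which chance constraints have and CVaR constraints lack.

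Several questions remain. Our upper bounds cover stationary dynamics, but the lower bound in $H$ uses step-dependent dynamics. In the $K^{2/3}$ regime we have determined only the exponent of $K$. Our constants are large, and we have not evaluated the algorithm empirically. It would be useful to know whether posterior sampling can replace the optimistic virtual learner at the same rates.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

Only the first $\iota$ batches of a cell can be completed. These $M=X\iota$ batches are disjoint, fixed blocks of the sequences $(o_{x,i})$, so they are independent.

**Step 1: counting.** A *schedule* is a list of distinct batches. There are at most $(M+1)^M$ schedules. Each prefix of a schedule defines an optimistic MDP, in which every cell uses its last listed batch. All optimistic MDPs built by the algorithm come from prefixes of one schedule, namely the order of completion.

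At level $r$, each rounded $f^{(i)}$ is nondecreasing in $Y_i$ and takes values in a fixed set of size at most $2^r\iota$. It is determined by the first threshold, if any, at which it reaches each of these values. The rounded components also determine $f_{r-1}$. So there are at most $(m+1)^{d2^r\iota}\le e^{2^r\ell\iota}$ pairs $(f_{r-1},f_r)$.

Fix a schedule. A *link* of level $r$ is a prefix together with such a pair, or together with $f_0$ alone when $r=0$. There are at most $(M+1)e^{2^r\ell\iota}\le e^{2^rL}$ links of level $r$.

A link $\pi$, a batch $b$ at step $h$ and a memory $z$ define a function of the outcome:
$$\psi=V_{r-1,h+1}-V_{r,h+1}\quad(r\ge1),\qquad\psi=V_{0,h+1}\quad(r=0).$$
(In this subsection $\pi$ always denotes a link.) By (4), the values of $\psi$ lie in an interval of length $5\cdot2^{-r}$. Let $\xi_b(\pi)$ be the least $\xi\ge0$ such that (3) holds for every $z$, with $t=L+\xi$ and this length.

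**Step 2: joint deviations.** For a set $\mathcal J$ of links of level $r$, put
$$\Sigma(\mathcal J)=\sum_b\max_{\pi\in\mathcal J}\xi_b(\pi),$$
where an empty maximum is $0$.

Condition on all samples from steps after $h$. The functions $\psi$ at step $h$ are then fixed, and the batches at step $h$ are independent. If $|\mathcal J|\le M$, Lemma 1 gives, for $t\ge0$,
$$\mathbb P\Big(\max_{\pi\in\mathcal J}\xi_b(\pi)>t\ \Big|\ \text{later steps}\Big)\le5M|Z|e^{-L-t}\le e^{-t}.$$
So $\exp(\frac12\max_\pi\xi_b(\pi))$ has conditional mean at most $2$. Integrating out steps $1,\dots,H$ in this order gives $\mathbb Ee^{\Sigma(\mathcal J)/2}\le2^M$.

Apply Markov's inequality and a union bound over schedules, levels and sets. The inequality
$$\Sigma(\mathcal J)\le2^{r+1}L|\mathcal J|+2ML\tag{9}$$
then holds for all of them with $|\mathcal J|\le M$, except with probability
$$(\iota+1)M\big(2(M+1)e^{-L}\big)^M\le\delta/8 .$$

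**Step 3: choosing $L_b$.** Take the realized schedule. At level $r$, let $\mathcal J_r$ maximize
$$\Sigma(\mathcal J)-2^{r+2}L|\mathcal J|$$
over all sets of links of that level. Keeping one maximizing link for each batch preserves $\Sigma$, so $|\mathcal J_r|\le M$. Comparison with the empty set gives $2^{r+2}L|\mathcal J_r|\le\Sigma(\mathcal J_r)$. Together with (9), this yields $\Sigma(\mathcal J_r)\le4ML$.

Put $\zeta_{b,r}=\max_{\pi\in\mathcal J_r}\xi_b(\pi)$ and $L_b=L+\sum_r\zeta_{b,r}$. Then $\sum_bL_b\le9\iota ML=9\iota^2XL$. Comparison with $\mathcal J_r\cup\{\pi\}$ shows that every link $\pi$ of level $r$ satisfies
$$\sum_b\big(\xi_b(\pi)-\zeta_{b,r}\big)_+\le2^{r+2}L .\tag{10}$$

For the true MDP, define links without prefixes. The functions $\psi$ are now deterministic, and $\mathbb P(\xi_b(\pi)>t)\le e^{-t}/M$. Hence
$$\mathbb E\exp\Big(\tfrac12\sum_b\xi_b(\pi)\Big)\le(1+1/M)^M\le e .$$
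A union bound gives (10) for all these links with $\zeta_{b,r}=0$, except with probability $e(\iota+1)e^{-L}\le\delta/8$. For the true MDP, the next step therefore applies with $L$ in place of $L_b$.

**Step 4: chaining.** Fix $w$ and the MDP, and let $\pi^0,\dots,\pi^\iota$ be the corresponding links. Put
$$\xi'_{b,r}=\big(\xi_b(\pi^r)-\zeta_{b,r}\big)_+,\qquad\beta_h=\sum_{r=0}^\iota\ \sum_{b\text{ at step }h}\frac{\xi'_{b,r}}{2^{r+2}L}.$$
By (10), $\sum_h\beta_h\le\iota+1$, and $\xi'_{b,r}\le2^{r+2}L\min\{1,\beta_h\}$ for $b$ at step $h$. The function $\psi$ of level $r$ satisfies (3) with $t=L_b+\xi'_{b,r}$.

For $r\ge1$ we have two variance bounds, the second by (4):
$$\operatorname{Var}_P\psi\le2\operatorname{Var}_PV_{r-1,h+1}+2\operatorname{Var}_PV_{r,h+1},\qquad \operatorname{Var}_P\psi\le2^{2-r}P(V_{0,h+1}-V_{h+1}).$$
Use the first for the term $L_b$ and the second for the term $\xi'_{b,r}$. This gives $t\operatorname{Var}_P\psi\le16L_b\sigma_P$. The same bound holds for $r=0$, where $t\le5L_b$. Thus at every level
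$$|(\hat p_b-p_x)\psi|\le\sqrt{32L_b\sigma_P/n_b}+75L_b/n_b .$$

Each $W$ in the lemma is a signed sum of at most $\iota+1$ such functions, up to a remainder in $[-2^{1-\iota},0]$. For a complete batch, $2^{1-\iota}\le1/n_b$. Hence
$$|(\hat p_b-p_x)W|\le2\iota\sqrt{\frac{32L_b\sigma_P}{n_b}}+\frac{151\,\iota L_b}{n_b}\le\frac{\eta\sigma_P}{400\iota}+\frac{13000\,\iota^3L_b}{\eta n_b},$$
by the inequality of arithmetic and geometric means. $\square$

### A.2 Proof of Lemma 4

Let $R=\mathbb E\sum_{h<\nu}\rho_h$ and $Q=\bar f+\bar q$. Telescoping gives $\mathbb EV_\nu\le V_1+R$, so it suffices to bound $R$.

Put $D_{r,h}=V_{r,h}-V_h\in[0,5]$. For $h<\nu$, we have $PD_{r,h+1}\ge D_{r,h}-2\rho_h$. Consequently,
$$\operatorname{Var}_PV_{h+1}\le PV_{h+1}^2-V_h^2+8\rho_h,\qquad \operatorname{Var}_PD_{r,h+1}\le PD_{r,h+1}^2-D_{r,h}^2+20\rho_h .$$

On the event $\nu=H+1$, we have $V_\nu=f\le2$ and $D_{r,\nu}\le f$. Therefore
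$$\mathbb EV_\nu^2\le16Q,\qquad\mathbb ED_{r,\nu}\le5Q,\qquad\mathbb ED_{r,\nu}^2\le25Q .$$
Telescoping the two variance bounds and using $V_{r,h}=V_h+D_{r,h}$, we get for every $r$
$$\mathbb E\sum_{h<\nu}\operatorname{Var}_PV_{r,h+1}\le82Q+56R .$$
For each fixed $h$, telescoping from step $h+1$ gives
$$\mathbb E\big[\mathbf 1\{h<\nu\}PD_{0,h+1}\big]\le\mathbb ED_{0,\nu}+2R\le5Q+2R .$$

Since $\sum_h\beta_h\le\iota+1$, it follows that
$$\mathbb E\sum_{h<\nu}\sigma_P\le(\iota+1)(87Q+58R)\le200\iota\,(Q+R).$$
By the definition of $\rho_h$,
$$R\le\frac\eta2(Q+R)+\mathbb E\sum_{h<\nu}e_h .$$
Rearranging gives $R\le\eta Q+2\,\mathbb E\sum_{h<\nu}e_h$, as required. $\square$
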